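# Arboviral Transmission with Disease-Induced Death: Global Stability for $\mathcal R_0>1$ and Bistability under a Host Lifetime Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-term behaviour of the SEIR–SEI arboviral model of Abboubakar, Kamgang and Tieudjo, which has standard incidence, disease-induced death and a stage-structured vector population. The vector population is assumed viable. We prove that whenever the basic reproduction number $\mathcal R_0$ exceeds one, the endemic equilibrium is globally asymptotically stable among states with vectors and infection present. No further restriction on the parameters is needed. We then consider the range of the backward bifurcation. There we prove that every solution converges to an equilibrium, provided that the life expectancy of a newly infected host is at least the mean time a vector spends in the latent class. Under this condition, when two endemic equilibria exist, almost every solution tends to the disease-free equilibrium or to the upper endemic one. Without the condition, we show that the upper branch is asymptotically stable, that the lower branch is unstable, and that the disease dies out below the saddle-node threshold. The critical case $\mathcal R_0=1$ is not treated. The main proofs rest on two new Lyapunov functions, one of which is centred at a state-dependent reference level instead of an equilibrium.

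## 1. Introduction

Dengue, yellow fever, chikungunya and West Nile fever are transmitted by mosquitoes, whose bites are shared among the available hosts. When the infection kills hosts, each survivor receives more bites. Mortality therefore feeds back positively on transmission, and it can sustain a disease that would be unable to invade.

Abboubakar, Kamgang and Tieudjo [1, 2] analysed this effect in a model with latency in both species. They computed $\mathcal R_0$, counted the endemic equilibria, and located the saddle-node point of the backward bifurcation. Their global results concern the case without viable vectors and the case $\mathcal R_0<1$ without disease-induced death. A bifurcation diagram, however, predicts the outcome of an epidemic or of a control campaign only if solutions approach the equilibria drawn on it. This is the question we address.

Several authors have studied the global dynamics of host–vector models.

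In [7], Esteva and Vargas prove global stability of the endemic state of an SIR–SI model with constant host population, using the theory of competitive systems. Tewa, Dimi and Bowong [14] give a Lyapunov proof. Iggidr, Sallet and Souza [9] extend it to several groups, and point out in their Remark 2.2 that the analysis does not carry over to disease-induced death unless the population is constant. Cai et al. [6] construct Lyapunov functionals for models with incubation delays.

In [8], Garba, Gumel and Abu Bakar exhibit backward bifurcation in an SEIR–SEI dengue model with disease-induced death. The closest result to ours is that of Jiang and Qiu [10], who classify the dynamics of the West Nile virus model of Bowman et al. [5], bird mortality included. The bird–mosquito cycle of that model has neither latent nor immune classes, and their proof relies on its low-dimensional competitive structure.

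To our knowledge, the published results do not determine the global dynamics when latency, immunity and arbitrary disease-induced death are present together. For the model of [1] with a viable vector population, we obtain two main results.

1. If $\mathcal R_0>1$, the endemic equilibrium is globally asymptotically stable, for all parameter values (Theorem 1).
2. In the range of the backward bifurcation, every solution converges to an equilibrium, provided that an infected host is expected to outlive the latent stage of a vector (Theorem 3).

We use the classical Volterra function, as in [9, 14], and we organize the estimates through storage functions in the sense of Willems [16]. The use of an exact derivative to absorb a static nonlinearity goes back to Popov [11]; see also Angeli [3]. The new ingredients are coordinates in which the host population is a lagged linear function of cumulative incidence, convexity inequalities that control this lag, and a reference level chosen by minimization.

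Section 2 presents the model and its equilibria. Section 3 states the global results, and Section 4 applies them to the parameter sets of [1]. Section 5 concludes. The proofs are in the appendices.

## 2. The model and its equilibria

Hosts are susceptible ($S_h$), exposed ($E_h$), infectious ($I_h$) or immune ($R_h$), with total $N_h$. Adult vectors are susceptible ($S_v$), exposed ($E_v$) or infectious ($I_v$), with total $N_v$. The aquatic stages are eggs ($E$), larvae ($L$) and pupae ($P$). The model of [1] is

$$
\begin{aligned}
\dot S_h&=\Lambda_h-(\lambda_h+\mu_h)S_h, &\quad \dot S_v&=\theta P-(\lambda_v+\mu_v)S_v,\\
\dot E_h&=\lambda_hS_h-k_3E_h, & \dot E_v&=\lambda_vS_v-k_9E_v,\\
\dot I_h&=\gamma_hE_h-k_4I_h, & \dot I_v&=\gamma_vE_v-k_8I_v,\\
\dot R_h&=\sigma I_h-\mu_hR_h, & \dot E&=\mu_b(1-E/\Gamma_E)N_v-k_5E,\\
\dot L&=sE(1-L/\Gamma_L)-k_6L, & \dot P&=lL-k_7P,
\end{aligned}\tag{1}
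$$

with forces of infection

$$
\lambda_h=\frac{a\beta_{hv}(\eta_vE_v+I_v)}{N_h},\qquad \lambda_v=\frac{a\beta_{vh}(\eta_hE_h+I_h)}{N_h}.
$$

We keep the abbreviations of [1]:

$$
\begin{gathered}
k_3=\mu_h+\gamma_h,\quad k_4=\mu_h+\delta+\sigma,\quad k_5=s+\mu_E,\quad k_6=l+\mu_L,\quad k_7=\theta+\mu_P,\\
k_8=\mu_v,\quad k_9=\mu_v+\gamma_v,\quad k_{10}=\eta_hk_4+\gamma_h,\quad k_{11}=\eta_vk_8+\gamma_v .
\end{gathered}
$$

The disease-induced death rate $\delta$ and the recovery rate $\sigma$ are nonnegative, with $\delta+\sigma>0$. The relative infectivities $\eta_h,\eta_v$ of the exposed classes lie in $[0,1]$. All other parameters are positive.

### 2.1 Basic properties

Throughout the paper we assume that the vector population is viable:

$$
\mathcal N=\frac{\mu_b\theta ls}{k_5k_6k_7k_8}>1 .
$$

Let $\mathcal D$ be the set of nonnegative states with $N_h>0$, $E\le\Gamma_E$, $L\le\Gamma_L$ and $(N_v,E,L,P)\neq0$. It is positively invariant. Solutions in $\mathcal D$ are bounded, and $N_h$ stays away from zero. A state is *disease-free* if $E_h=I_h=E_v=I_v=0$, and *infected* otherwise.

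The set $\mathcal D$ contains one disease-free equilibrium $\mathcal E_1$, with $N_h^0=\Lambda_h/\mu_h$ hosts and $N_v^0>0$ adult vectors. The basic reproduction number is given by

$$
\mathcal R_0^2=\frac{a^2\beta_{hv}\beta_{vh}k_{10}k_{11}N_v^0}{k_3k_4k_8k_9N_h^0},
$$

and $\mathcal E_1$ is locally asymptotically stable when $\mathcal R_0<1$ [1, Theorem 1].

### 2.2 Endemic equilibria

Set

$$
q=\frac{\gamma_h\delta}{k_3k_4},\qquad p=1-q,\qquad \kappa=\frac{a\beta_{vh}\mu_hk_{10}}{k_3k_4k_8},\qquad
\Phi(u)=\frac{(1-qu)\,(1+(\kappa-q)u)}{1-u}. \tag{2}
$$

The number $q\in[0,1)$ is the probability that an infection is fatal. Define

$$
\mathcal R_{sn}=\begin{cases}\sqrt{q(p+\kappa)}+\sqrt{p(q-\kappa)}&\text{if }2q>1+\kappa,\\ 1&\text{otherwise.}\end{cases} \tag{3}
$$

The inequality $2q>1+\kappa$ is the backward bifurcation condition $\mathcal R_c<1$ of [1], and $\mathcal R_{sn}<1$ when it holds. The count of equilibria in [1] takes the following form.

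**Proposition 1.** *The endemic equilibria correspond to the roots $u\in(0,1)$ of $\Phi(u)=\mathcal R_0^2$, through $S_h=N_h^0(1-u)$.*

1. *If $\mathcal R_0>1$, there is exactly one, $\mathcal E_+$.*
2. *If $\mathcal R_{sn}<\mathcal R_0<1$, there are exactly two, $\mathcal E_-$ and $\mathcal E_+$, with roots $u_-<u_+$. They merge when $\mathcal R_0=\mathcal R_{sn}<1$.*
3. *If $\mathcal R_0<\mathcal R_{sn}$, there is none.*

*Except at the merging point, $\Phi'>0$ at the root of $\mathcal E_+$ and $\Phi'<0$ at the root of $\mathcal E_-$.*

*Proof.* See Appendix A. ∎

## 3. Global dynamics

### 3.1 Global stability of the endemic equilibrium

**Theorem 1.** *If $\mathcal R_0>1$, then $\mathcal E_+$ is asymptotically stable and attracts every solution of (1) that starts from an infected state in $\mathcal D$.*

The theorem holds for every value of $\delta$, whether the bifurcation at $\mathcal R_0=1$ is forward or backward. Epidemiologically, a disease that can invade always settles at the same endemic level. Latency and mortality cannot combine to produce sustained cycles in (1) above the invasion threshold.

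### 3.2 Stability of the branches for $\mathcal R_0<1$

The same estimates give the following result, again without restriction on the parameters.

**Theorem 2.**

1. *If $\mathcal R_0<\mathcal R_{sn}$, then $\mathcal E_1$ is globally asymptotically stable in $\mathcal D$.*
2. *If $\mathcal R_{sn}<\mathcal R_0<1$, then $\mathcal E_+$ is locally asymptotically stable. The equilibrium $\mathcal E_-$ is unstable, and the set of initial states that it attracts has Lebesgue measure zero.*

*Proof of Theorems 1 and 2.* See Appendices B and C. ∎

### 3.3 Convergence in the range of the backward bifurcation

The life expectancy of a newly infected host is

$$
\frac1{k_3}+\frac{\gamma_h}{k_3}\left(\frac1{k_4}+\frac{\sigma}{k_4\mu_h}\right)=\frac{1-q}{\mu_h}.
$$

We compare it with the mean time that a vector spends in the class $E_v$:

$$
\frac{1-q}{\mu_h}\ \ge\ \frac1{\mu_v+\gamma_v}. \tag{H}
$$

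**Theorem 3.** *Let $\mathcal R_{sn}\le\mathcal R_0<1$, and assume that (H) holds or that $\eta_v=1$. Then every solution of (1) in $\mathcal D$ converges to an equilibrium.*

*Proof.* See Appendix D. ∎

Combining the three theorems gives the following.

**Corollary 1.** *Assume (H) and $\mathcal R_0\ne1$. Then every solution in $\mathcal D$ converges to an equilibrium. If moreover $\mathcal R_{sn}<\mathcal R_0<1$, the basins of $\mathcal E_1$ and $\mathcal E_+$ are open in $\mathcal D$, their union has full measure, and all remaining solutions converge to $\mathcal E_-$.*

**Remark 1.** Condition (H) involves no transmission parameter. If $\mu_v+\gamma_v\ge\mu_h+\gamma_h$, it holds for all $\delta$ and $\sigma$, even when hosts never recover. The alternative $\eta_v=1$ describes vectors with no effective latent stage.

## 4. Numerical example and discussion

Table 1 evaluates the thresholds for two parameter sets from [1]. Both have $\mu_h=1/(67\times365)$, $\gamma_h=1/14$, $\mu_v=1/30$ and $a=1$, with time in days.

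**Table 1.** Thresholds and the two sides of condition (H).

| | Dengue values | Backward bifurcation example |
|---|---|---|
| $\delta$, $\sigma$ | $10^{-3}$, $0.1428$ | $1$, $0.01428$ |
| $\eta_h$, $\beta_{vh}$, $\gamma_v$ | $0.35$, $0.75$, $1/21$ | $0.78$, $0.5$, $1/14$ |
| $q$ | $0.0069$ | $0.9853$ |
| $\kappa$ | $0.0109$ | $0.0073$ |
| $\mathcal R_{sn}$ | $1$ | $0.267$ |
| $(1-q)/\mu_h$ | about $24{,}300$ days | about $359$ days |
| $1/(\mu_v+\gamma_v)$ | $12.4$ days | $9.5$ days |

The value $0.267$ agrees with the turning point in the bifurcation diagram of [1]. Condition (H) holds by a wide margin in both cases, although more than 98% of infections are fatal in the second. With these demographic and vector parameters, (H) can fail only if the fatality probability exceeds 99.9%. For $\mathcal R_0\neq1$, the diagram of [1] therefore shows every possible long-term outcome.

## 5. Conclusion

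For model (1) with a viable vector population, we have proved that the endemic equilibrium is globally stable whenever $\mathcal R_0>1$. Under the lifetime condition (H), we have also proved that the backward bifurcation produces bistability and no other long-term behaviour.

These results apply to constant levels of personal protection, treatment and vector control, since such measures only change the parameters of (1). They also describe what follows a temporary campaign. If $\mathcal R_0>1$, any remaining infection returns to $\mathcal E_+$. In the bistable range, under (H), almost every outcome is either elimination or a return to $\mathcal E_+$.

Two cases are not settled here. One is the critical value $\mathcal R_0=1$. The other is global convergence for $\mathcal R_{sn}\le\mathcal R_0<1$ when $\eta_v<1$ and (H) fails. We know of no counterexample in either case.

## Appendix A. Reduction of the model and proof of Proposition 1

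### A.1 The reduced system

The variables $(E,L,P,N_v)$ satisfy a closed cooperative system with a unique positive equilibrium. Since $\mathcal N>1$, small multiples of the Perron vector at the origin generate increasing solutions. The points $(\Gamma_E,\Gamma_L,\bar P,\bar N)$ with $\bar P\ge l\Gamma_L/k_7$ and $\bar N\ge\theta\bar P/k_8$ generate decreasing solutions. Every nonzero solution becomes positive. By comparison [13], the positive equilibrium attracts all nonzero solutions, uniformly on compact sets of positive states.

From now on, time is measured in units of $1/\mu_h$. A dot denotes the derivative in this time, and a prime denotes the derivative of a function of one variable. Put

$$
\varepsilon_1=\frac{\mu_h}{k_3},\quad \varepsilon_2=\frac{\mu_h}{k_4},\quad \tau_1=\frac{\mu_h}{k_8},\quad \tau_2=\frac{\mu_h}{k_9},\quad
\alpha=\frac{\eta_hk_4}{k_{10}},\quad \beta=\frac{\eta_vk_9}{k_{11}},\quad b=\frac{a\beta_{hv}k_{11}N_v^0}{k_9\Lambda_h}.
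$$

Then $\varepsilon_i\in(0,1)$, $\alpha\in[0,1)$, $\beta\in[0,1]$, $\tau_2\le\tau_1$ and $b\kappa=\mathcal R_0^2$. Moreover

$$
q\le(1-\varepsilon_1)(1-\varepsilon_2),\qquad\text{that is,}\qquad p\ge p_0:=\varepsilon_1+\varepsilon_2-\varepsilon_1\varepsilon_2 . \tag{4}
$$

Introduce the variables

$$
\begin{gathered}
j_0=\frac{\lambda_hS_h}{\Lambda_h},\qquad j_1=\frac{k_3E_h}{\Lambda_h},\qquad j_2=\frac{k_3k_4I_h}{\gamma_h\Lambda_h},\qquad N=\frac{N_h}{N_h^0},\\
u_0=1-\frac{S_h}{N_h^0},\qquad w_1=\frac{E_v+I_v}{N_v^0},\qquad w_2=\frac{k_9I_v}{\gamma_vN_v^0},
\end{gathered}
$$

and define $u_1,u_2$ by $u_{i-1}=\varepsilon_ij_i+(1-\varepsilon_i)u_i$. The host equations give

$$
\dot u_i=j_i-u_i\quad(i=0,1,2),\qquad \varepsilon_i\dot u_i=u_{i-1}-u_i,\quad \varepsilon_i\frac{dj_i}{dt}=j_{i-1}-j_i\quad(i=1,2). \tag{5}
$$

They also give $\dot N=1-N-qj_2$, so $N-1+qu_2$ is a constant multiple of $e^{-t}$.

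Let $\mathcal M$ be the invariant affine subspace on which $(E,L,P,N_v)$ is at its positive equilibrium and $N=1-qu_2$. Every $\omega$-limit set of a solution in $\mathcal D$ lies in $\mathcal M$. On $\mathcal M$, the model consists of (5) together with

$$
N=1-qu_2,\qquad j_0=\frac{bv(1-u_0)}{N},\qquad \lambda=\alpha\lambda_1+(1-\alpha)\lambda_2,\qquad \lambda_i=\frac{\kappa j_i}{N}, \tag{6}
$$

$$
\tau_1\dot w_1=\lambda(1-w_1)-w_1,\qquad \tau_2\dot w_2=w_1-w_2,\qquad v=\beta w_1+(1-\beta)w_2 . \tag{7}
$$

The host system (5)–(6) has input $v$ and output $\lambda$. The vector system (7) has input $\lambda$ and output $v$.

Let $\mathcal O\subset\mathcal M$ be the open set where all $u_i$ and $w_i$ lie in $(0,1)$ and $j_1,j_2>0$. Every compact invariant subset of $\mathcal M\cap\mathcal D$ without disease-free points lies in $\mathcal O$. Indeed, along a complete infected orbit, $S_h$, $S_v$ and the four infected classes are positive. Each $u_i$ is then an average of past values of $j_i$, while $u_1,u_2,w_2$ are averages of past values of $u_0,u_1,w_1$ respectively.

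On $\mathcal O$ we have $u_i\ge qu_2$ by (4), and $\dot N=q(u_2-j_2)$. Hence

$$
1-u_i\le N\quad(i=0,1,2),\qquad \dot N<1 . \tag{8}
$$

### A.2 Proof of Proposition 1

Define the increasing functions

$$
Z(u)=\frac{\kappa u}{1-qu},\qquad W(u)=\frac{Z(u)}{1+Z(u)},\qquad V(u)=\frac{u(1-qu)}{b(1-u)} .
$$

They satisfy $V/W=\Phi/\mathcal R_0^2$. At an endemic equilibrium, all $u_i$ and $j_i$ have a common value $u\in(0,1)$. Equation (6) gives $v=V(u)$ and $\lambda=Z(u)$, while (7) gives $v=w_1=w_2=W(u)$. The equilibria therefore correspond to the roots of $\Phi=\mathcal R_0^2$.

With $S=1-u$,

$$
\Phi=\frac{p(p+\kappa)}{S}+q(q-\kappa)S+p(q-\kappa)+q(p+\kappa).
$$

Thus $\Phi$ is strictly convex, with $\Phi(0)=1$, $\Phi'(0)=1+\kappa-2q$ and $\Phi(1^-)=\infty$. Its minimum on $[0,1)$ is $\mathcal R_{sn}^2$. The proposition follows. ∎

### A.3 Inequalities up to a derivative

We write $X\lesssim Y$ if there is a locally Lipschitz function $\Sigma$ of the state such that

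$$
X+\dot\Sigma\le Y
$$

almost everywhere along solutions. We write $X\simeq Y$ if this holds with equality. The domain is $\mathcal O$ unless a neighbourhood is specified. Such relations can be added and chained.

Set

$$
g(y)=y-1-\log y\ge0,\qquad y_i=\frac{j_i}{u_i},\qquad r_i=\frac{u_{i-1}}{u_i}=1+\varepsilon_i(y_i-1).
$$

We use three rules.

**(R1)** For every locally bounded Borel function $\varphi$, we have $\varphi(u_i)\dot u_i\simeq0$. In particular $y_i-1\simeq0$ and $\varphi(u_2)\dot N\simeq0$.

**(R2)** If $\varphi(u_1,u_2)$ and $\partial_2\varphi$ are continuous, then

$$
\varphi(u_1,u_2)\,\dot u_1\simeq-\dot u_2\int_{u_2}^{u_1}\partial_2\varphi(r,u_2)\,dr .
$$

To see this, differentiate $\int_{u_2}^{u_1}\varphi(r,u_2)\,dr$ and use (R1). Since $\dot u_2$ has the sign of $u_1-u_2$, we get $\varphi\dot u_1\gtrsim0$ if $\varphi$ is nonincreasing in $u_2$, and $\varphi\dot u_1\lesssim0$ if it is nondecreasing. Both $N$ and $-\dot N=q(u_1-u_2)/\varepsilon_2$ are nonincreasing in $u_2$.

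**(R3)** For $i=1,2$,

$$
\log j_i\simeq\log j_{i-1}+g(j_{i-1}/j_i),\qquad g(y_{i-1})\simeq g(y_i)+g(y_{i-1}/y_i).
$$

In the first relation the two sides differ by $j_{i-1}/j_i-1=\varepsilon_i\frac{d}{dt}\log j_i$. In the second they differ by $g'(y_i)(y_{i-1}-y_i)$. By (5), $y_{i-1}-y_i=\varepsilon_i\dot y_i/r_i$, so this difference is a function of $y_i$ times $\dot y_i$.

**Lemma 1.** *Let $K\subset\mathcal O$ be compact and invariant. Suppose that, near $K$, a locally Lipschitz function $\mathcal L$ satisfies $\dot{\mathcal L}\le-g(j_0/j_1)$, or satisfies $\dot{\mathcal L}\le-g(y_0/y_1)$. Then $\mathcal L$ is strictly decreasing along every nonconstant orbit in $K$. If $K$ is an $\omega$-limit set of (1), it is a single equilibrium.*

*Proof.* Suppose $\mathcal L$ is constant on a time interval. Then $j_0=j_1$, respectively $y_0=y_1$, on that interval, and for all time by analyticity. So $j_1$, respectively $y_1$, is constant. Since $\log u_1$ is bounded in the past, $u_1$ is constant in both cases. By (5)–(7) and boundedness in the past, $u_0,u_2,\lambda,w_1,w_2$ are constant as well.

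For the last statement we use two standard facts [4, Sections 5 and 6]. A compact $\omega$-limit set is connected and internally chain transitive. If a continuous function decreases strictly off the equilibria, and its set of values at equilibria has empty interior, then every internally chain transitive set consists of equilibria. Since there are finitely many equilibria, $K$ is a point. ∎

## Appendix B. Convexity inequalities

**Lemma 2.** *Let $F$ be convex and $C^1$ on $(0,1)$, and suppose that $\tilde F(\lambda)=F(\lambda/(1+\lambda))$ is convex. Then $F(v)\lesssim\tilde F(\lambda)$. If $F$ is minimal at $w^*$, the corresponding function $\Sigma_v(w_1,w_2)$ is minimal at $(w^*,w^*)$.*

*Proof.* Put $\pi(w)=w/(1-w)$, so that $\tau_1\dot w_1/(1-w_1)=\lambda-\pi(w_1)$. Take

$$
\Sigma_v=\tau_1\int^{w_1}\frac{\tilde F'(\pi(w))}{1-w}\,dw+(1-\beta)\tau_2F(w_2).
$$

By convexity,

$$
\dot\Sigma_v\le\tilde F(\lambda)-F(w_1)+(1-\beta)\big(F(w_1)-F(w_2)\big)\le\tilde F(\lambda)-F(v).
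$$

The last assertion follows from the formula for $\Sigma_v$. ∎

In the next three lemmas, $\Sigma$ depends only on $(u_0,u_1,u_2)$. Their proofs use only (5)–(6), so they remain valid for any positive continuous input $v(t)$.

**Lemma 3.** *Let $H$ be concave and $C^1$ on $(0,\infty)$, with $zH'(z)$ nondecreasing. Then $H(\lambda_i)\lesssim H(Z(u_2))$ for $i=1,2$.*

*Proof.* Put $z_i=\kappa u_i/N$. Then $z_2=Z(u_2)$ and $\lambda_i=z_i+\kappa\dot u_i/N$. Both $\lambda_2-z_2$ and $z_1-z_2$ are constant multiples of $\dot u_2/N$. The tangent inequality at $z_2$ and (R1) therefore give

$$
H(\lambda_2)\lesssim H(z_2),\qquad H(z_1)\lesssim H(z_2).
$$

Next, $\lambda_1-z_1=\dot z_1+z_1\dot N/N$, and $\dot N$ is a nonnegative multiple of $z_2-z_1$. Hence

$$
H(\lambda_1)-H(z_1)\le H'(z_1)\Big(\dot z_1+z_1\frac{\dot N}N\Big)\simeq z_1H'(z_1)\frac{\dot N}{N}\le z_2H'(z_2)\frac{\dot N}{N}\simeq0 . \qquad∎
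$$

**Lemma 4.** *Let $\Xi$ be convex and nondecreasing on $(0,\infty)$, with locally Lipschitz derivative. Then $\Xi(v)\gtrsim\Xi(V(u_2))$.*

*Proof.* The function $\vartheta(r)=\Xi'(V(r))$ is nonnegative and nondecreasing. Let $\Theta$ be a primitive of $\vartheta(r)/(1-r)$. By (5)–(6),

$$
b\,\big(v-V(u_0)\big)=\frac{qu_0(u_0-u_2)+N\dot u_0}{1-u_0}.
$$

The tangent inequality at $V(u_0)$ gives

$$
b\,\Xi(v)\ge M(u_0)+N\frac{d}{dt}\Theta(u_0),\qquad M(r)=b\,\Xi(V(r))+\frac{q\vartheta(r)\,r(r-u_2)}{1-r}.
$$

Here $M(u_2)=b\,\Xi(V(u_2))$, and almost everywhere

$$
M'(r)=\frac{\vartheta(r)N}{(1-r)^2}+\frac{q\vartheta'(r)\,r(r-u_2)}{1-r}.
$$

The last term has a nonnegative integral from $u_2$ to $u_0$. Also $N\frac{d}{dt}\Theta(u_0)\simeq-\dot N\,(\Theta(u_0)-\Theta(u_2))$. Therefore

$$
b\,\Xi(v)-b\,\Xi(V(u_2))\gtrsim\int_{u_2}^{u_0}\varphi(r)\,dr,\qquad \varphi(r)=\frac{\vartheta(r)}{1-r}\Big(\frac N{1-r}-\dot N\Big).
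$$

By (8), both factors of $\varphi$ are nonnegative and nondecreasing in $r$ on an interval containing $u_0,u_1,u_2$. So the integral is at least

$$
\varphi(u_1)(u_0-u_1)+\varphi(u_2)(u_1-u_2)=\varepsilon_1\varphi(u_1)\dot u_1+\varepsilon_2\varphi(u_2)\dot u_2 .
$$

The first term is $\gtrsim0$ by (R2). By (R1), the second is $\simeq\varepsilon_2q\vartheta(u_2)\dot u_2^2/(1-u_2)\ge0$. ∎

The function $g(v/w^*)$ is not monotone, so Lemma 4 does not apply to it. The next lemma is where the hypothesis $\mathcal R_0>1$ is mainly used.

**Lemma 5.** *Let $u^*\in(0,1)$ satisfy $\Phi(u^*)=\mathcal R_0^2$ and $\Phi'(u^*)>0$, and put $w^*=W(u^*)$. Then*

$$
g(v/w^*)+\log(j_0/u_2)\gtrsim g\big(W(u_2)/w^*\big) \tag{9}
$$

*near the corresponding equilibrium. If $\mathcal R_0>1$, then (9) holds on all of $\mathcal O$.*

*Proof.* Put

$$
x_i=\frac{1-u_i}{N}\in(0,1],\qquad n=\frac{1-qu^*}{1-u^*},\qquad x^*=\frac1n,\qquad A=bw^*=nu^*,
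$$

and

$$
f(x)=\frac1{Ax}+\Big(1+\frac1A\Big)\log x .
$$

**Step 1: an inequality for convex minorants of $f$.** Let $\tilde f\le f$ be convex and locally Lipschitz, with $x\tilde f'(x)$ nondecreasing, on an interval containing $x_0,x_1,x_2$. At a corner, $\tilde f'$ denotes a one-sided derivative. We claim that

$$
g(v/w^*)+\log(j_0/u_2)\gtrsim g\big(V(u_2)/w^*\big)-(f-\tilde f)(x_2). \tag{10}
$$

We have $j_0=bvx_0$ and $bV(u_2)=u_2/x_2=1/x_2-N$. So (10) is equivalent to

$$
\frac{bv}{A}+\log x_0\gtrsim\tilde f(x_2)-\frac{\log x_2+N}{A}. \tag{11}
$$

By (5)–(6),

$$
bv=\frac1{x_0}-N-N\frac d{dt}\log(1-u_0)\simeq\frac1{x_0}-N+\dot N\log x_0 .
$$

Hence the left side of (11) is $\gtrsim\Upsilon(x_0)-N/A$, where

$$
\Upsilon(x)=\tilde f(x)-\frac{1-\dot N}{A}\log x .
$$

By (8), $\Upsilon$ is convex. Since $x_{i-1}-x_i=-\varepsilon_i\dot u_i/N$,

$$
\Upsilon(x_0)\ge\Upsilon(x_2)+\sum_{i=1}^2\varepsilon_i\left[-\frac{\tilde f'(x_i)\dot u_i}{N}+\frac{(1-\dot N)\dot u_i}{A(1-u_i)}\right].
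$$

For $i=2$, the bracket is $\simeq q\dot u_2^2/(A(1-u_2))\ge0$ by (R1). For $i=1$, its second term is $\gtrsim0$ by (R2). For its first term, $\dot N$ is a nonnegative multiple of $x_1-x_2$, so

$$
-\frac{\tilde f'(x_1)\dot u_1}{N}=\frac d{dt}\tilde f(x_1)+x_1\tilde f'(x_1)\frac{\dot N}N\gtrsim x_2\tilde f'(x_2)\frac{\dot N}N\simeq0 .
$$

Finally $\Upsilon(x_2)\simeq\tilde f(x_2)-A^{-1}\log x_2$. This proves (11).

**Step 2: the local statement.** The function $xf'(x)$ is increasing. Also $f$ is convex for $x<2/(A+1)$ and concave beyond that point. Since $n>\max(1,A)$, we have $x^*<2/(A+1)$. We may therefore take $\tilde f=f$ near the equilibrium. For $u$ near $u^*$, the value $W(u)$ lies between $w^*$ and $V(u)$, because $\Phi'(u^*)>0$. So (10) implies (9).

**Step 3: a global minorant when $\mathcal R_0>1$.** Now $W(u)$ lies between $w^*$ and $V(u)$ for all $u\in(0,1)$. On $(0,x^*]$ we keep $\tilde f=f$. It remains to define $\tilde f$ on $[x^*,1]$. Under $x=(1-u)/(1-qu)$, this interval corresponds to $0\le u\le u^*$.

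Let $T$ be the tangent line of $f$ at $x^*$. Its slope is $n(A+1-n)/A=q\ge0$. Furthermore

$$
A\,\big(f(1)-T(1)\big)=(n-1)^2-(A+1)g(n)\ge0,
$$

because $A<n$ and $\log n\ge2(n-1)/(n+1)$. As $f$ is first convex and then concave, $T\le f$ on $[x^*,1]$.

Put $\kappa_0=\min(\kappa,q)$, and let $\Phi_0$ be $\Phi$ with $\kappa_0$ in place of $\kappa$. Define

$$
R=\Phi_0(u^*),\qquad W_0(u)=\frac{Ru}{b\,(1+(\kappa_0-q)u)} .
$$

If $\kappa\le q$, then $R=\mathcal R_0^2$ and $W_0=W$. If $\kappa>q$, then $R=n$ and $W_0(u)=w^*u/u^*$ is a chord of the concave function $W$. In both cases $R\ge1=\Phi_0(0)$, so $\Phi_0\le R$ on $[0,u^*]$ by convexity. Since $V/W_0=\Phi_0/R$, we obtain

$$
V\le W_0\le W\le w^*\qquad\text{on }(0,u^*]. \tag{12}
$$

Define

$$
\phi(x)=f(x)-g\big(V(u)/w^*\big)+g\big(W_0(u)/w^*\big).
$$

By (12), $\phi\le f$. The functions $\phi$ and $T$ agree to first order at $x^*$. With $z=u/(1-qu)$ we have $x=1-pz$, and direct substitution gives

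$$
\phi=\frac1A\left[\log(1-pz)+\frac1{1+qz}+\frac{Rz}{1+\kappa_0z}\right]+\log\frac{1+\kappa_0z}{1+qz}-\log R .
$$

This formula also defines $\phi$ at $x=1$. The quantity $\rho=(1+\kappa_0z)/(1+qz)$ is nonincreasing in $z$, and

$$
A(1+\kappa_0z)^3\,\frac{d^2\phi}{dz^2}=A(q-\kappa_0)\rho\,(q\rho+\kappa_0)+2q^2\rho^3-2R\kappa_0-\frac{p^2(1+\kappa_0z)^3}{(1-pz)^2}.
$$

The right side is decreasing in $z$. Hence, as $x$ increases from $x^*$ to $1$, the function $\phi$ is first concave and then convex, where either part may be empty. On the concave part $\phi\le T$.

It follows that $\tilde f:=\max(T,\phi)$ is convex on $[x^*,1]$, with slope $q$ at $x^*$. Its slope is nonnegative and nondecreasing, so $x\tilde f'(x)$ is nondecreasing. The glued function $\tilde f$ thus satisfies the hypotheses of Step 1 on $(0,1]$.

For $u_2\ge u^*$, the right side of (10) equals $g(V(u_2)/w^*)$. For $u_2\le u^*$, it is at least $g(W_0(u_2)/w^*)$. In both cases it is at least $g(W(u_2)/w^*)$. ∎

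## Appendix C. Proofs of Theorems 1 and 2

### C.1 A Lyapunov function for $\mathcal E_+$

Let $u^*,w^*$ correspond to $\mathcal E_+$, where either $\mathcal R_0>1$ or $\mathcal R_{sn}<\mathcal R_0<1$. The inequalities below hold on $\mathcal O$ in the first case, and near $\mathcal E_+$ in the second. Define

$$
F(v)=g(v/w^*)+\Xi(v),\qquad \Xi(v)=\frac{\max(v-w^*,0)^2}{w^*(1-v)} .
$$

Both functions are convex, nonnegative and $C^1$ on $(0,1)$, and both vanish at $w^*$.

Put $w=\lambda/(1+\lambda)$, $\tilde F(\lambda)=F(w)$ and $H(\lambda)=\tilde F(\lambda)+\log\lambda$. Up to an additive constant on each piece,

$$
H(\lambda)=\log(1+\lambda)+\begin{cases}w/w^*,&w\le w^*,\\ (1-w^*)^2\lambda/w^*,&w\ge w^*.\end{cases}
$$

We check the hypotheses of Lemmas 2 and 3.

- The function $H$ is $C^1$ and concave on each piece, hence concave.
- For $w\le w^*$, the quantity $\lambda H'=w+w(1-w)/w^*$ is increasing in $w$. It is clearly increasing for $w\ge w^*$.
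- For $w\le w^*$, the derivative $\tilde F'=-(1/w-1/w^*)(1-w)^2$ is increasing. For $w\ge w^*$, $\tilde F$ is an affine function plus $\log(1+1/\lambda)$. So $\tilde F$ is convex.

By Lemma 3 and (R3), for $i=1,2$,

$$
\tilde F(\lambda_i)\lesssim F(W(u_2))-\log(j_i/u_2)\lesssim F(W(u_2))-\log(j_0/u_2)-g(j_0/j_1). \tag{13}
$$

By convexity, the last expression also bounds $\tilde F(\lambda)$.

Let $\Xi^\dagger$ agree with $\Xi$ up to $W(1)$ and follow the tangent line beyond. Lemma 4 gives

$$
\Xi(v)\ge\Xi^\dagger(v)\gtrsim\Xi^\dagger(V(u_2))\ge\Xi(W(u_2)).
$$

The last step holds because $V\ge W$ for $u_2\ge u^*$, while the right side vanishes for $u_2\le u^*$. Adding (9), we obtain

$$
F(v)\gtrsim F(W(u_2))-\log(j_0/u_2). \tag{14}
$$

By (13), (14) and Lemma 2, there are functions $\Sigma_h(u_0,u_1,u_2)$ and $\Sigma_v(w_1,w_2)$ such that

$$
\dot\Sigma_h\le F(v)-\tilde F(\lambda)-g(j_0/j_1),\qquad \dot\Sigma_v\le\tilde F(\lambda)-F(v). \tag{15}
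$$

Therefore $\mathcal L=\Sigma_h+\Sigma_v$ satisfies

$$
\dot{\mathcal L}\le-g(j_0/j_1). \tag{16}
$$

### C.2 Asymptotic stability of $\mathcal E_+$

Feed the host system with the constant input $v=w^*$. Put $N^*=1-qu^*$ and $A=bw^*$. The characteristic equation at $(u^*,u^*,u^*)$ is

$$
\Big(z+1+\frac A{N^*}\Big)(1+\varepsilon_1z)(1+\varepsilon_2z)=\frac{qA(1-u^*)}{(N^*)^2}.
$$

Its right side lies in $[0,A/N^*]$, so it has no root with $\operatorname{Re}z\ge0$. Nearby solutions thus converge to $(u^*,u^*,u^*)$. Along them $\dot\Sigma_h\le0$, by (15) and $F(w^*)=0$. Hence $\Sigma_h$ has a local minimum at this point. By Lemma 2, $\mathcal L$ has a local minimum at $\mathcal E_+$.

Let $U$ be a small compact neighbourhood of $\mathcal E_+$ in $\mathcal D$. Consider a solution of (1) that stays in $U$ for all $t\le0$. By Section A.1 it lies in $\mathcal M$. The function $\mathcal L$ is constant on its $\alpha$-limit set, so that set is $\{\mathcal E_+\}$ by Lemma 1. Thus $\mathcal L\le\mathcal L(\mathcal E_+)$ along the solution, and the minimum property forces equality. Then $j_0=j_1$ for $t\le0$. As in the proof of Lemma 1, the solution is $\mathcal E_+$ itself.

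This implies asymptotic stability. If $\mathcal E_+$ were unstable, solutions starting arbitrarily close to it would reach a fixed small sphere. A limit of their first hitting points would have a nonconstant backward orbit in $U$, which is impossible. So $\mathcal E_+$ is stable. The $\omega$-limit sets of nearby points then consist of complete orbits in $U$, and hence equal $\{\mathcal E_+\}$.

### C.3 End of the proof of Theorem 1

Let $\mathcal R_0>1$. Near $\mathcal E_1$, the vector $X=(E_h,I_h,E_v,I_v)$ satisfies $\dot X=B(t)X$, with $B(t)$ close to a constant irreducible Metzler matrix. That matrix has a positive Perron root because $\mathcal R_0>1$ [15]. Pairing $X$ with its positive left eigenvector shows that no infected solution stays forever in a small closed ball $U_1$ around $\mathcal E_1$.

Let $K$ be the $\omega$-limit set of an infected solution in $\mathcal D$. On a complete disease-free orbit in $K$ we have $\dot u_0=-u_0$ with $u_0$ bounded. So the only possible disease-free point of $K$ is $\mathcal E_1$.

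Suppose $\mathcal E_1\in K$. The solution then comes arbitrarily close to $\mathcal E_1$, and leaves $U_1$ after each visit. A limit of the entry points preceding these close approaches lies in $K\cap\partial U_1$, and its forward orbit stays in $U_1$. This point is disease-free and differs from $\mathcal E_1$, a contradiction.

Hence $K\subset\mathcal O$. By (16) and Lemma 1, $K=\{\mathcal E_+\}$. Together with Section C.2, this proves Theorem 1. ∎

### C.4 End of the proof of Theorem 2

When $\mathcal R_0<1$, the equilibrium $\mathcal E_1$ is asymptotically stable. So every solution in $\mathcal D$ either converges to $\mathcal E_1$ or has its $\omega$-limit set in $\mathcal O$.

*Part 1.* Let $\pi^\dagger$ agree with $\pi(w)=w/(1-w)$ up to $W(1)$ and follow the tangent line beyond. Lemmas 4, 2 and 3 give, in turn,

$$
\pi^\dagger(V(u_2))\lesssim\pi^\dagger(v)\le\pi(v)\lesssim\lambda\lesssim Z(u_2)=\pi^\dagger(W(u_2)).
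$$

If $\mathcal R_0<\mathcal R_{sn}$, then $V>W$ on $(0,1)$. On a compact invariant subset of $\mathcal O$, a bounded function $\Sigma$ would then decrease at a rate bounded away from zero. This is impossible, so every solution converges to $\mathcal E_1$.

*Part 2.* The stability of $\mathcal E_+$ was proved in Section C.2. Linearize (5)–(7) at $\mathcal E_-$, and look for perturbations proportional to $e^{zt}$ with $z\ge0$. Normalize the perturbation of $u_0$ to one. All equations except $\dot u_0=j_0-u_0$ then determine the other perturbations. In particular they determine the perturbation $\hat\jmath(z)$ of $j_0=bv(1-u_0)/N$, which is continuous and bounded on $[0,\infty)$.

The remaining equation is $z+1-\hat\jmath(z)=0$. At $z=0$, its left side equals

$$
\frac{d}{du}\left[u\Big(1-\frac{\mathcal R_0^2}{\Phi(u)}\Big)\right]_{u=u_-}=\frac{u_-\Phi'(u_-)}{\mathcal R_0^2}<0 .
$$

So there is a positive eigenvalue, and $\mathcal E_-$ is unstable.

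By the centre-stable manifold theorem [12, Theorem III.7], every solution converging to $\mathcal E_-$ eventually lies in a fixed local $C^1$ manifold of positive codimension. The initial states of such solutions lie in countably many preimages of this manifold under the flow. They form a null set. ∎

## Appendix D. Proof of Theorem 3

Here $\mathcal R_{sn}<1$, so $q>1/2$. By (4), $\varepsilon_1,\varepsilon_2<1/2$. Consider a solution that does not converge to $\mathcal E_1$, and let $K\subset\mathcal O$ be its $\omega$-limit set. Put

$$
\tilde N=1-qu_0,\qquad \zeta_i=\frac{\lambda_i}{Z(u_0)}=\frac{j_i\tilde N}{u_0N},\qquad \zeta=\alpha\zeta_1+(1-\alpha)\zeta_2,\qquad \mathcal A=\frac{q\dot u_2}{N}\log\frac{u_0}{u_2}.
$$

Since $y_0-1=\frac d{dt}\log u_0$, integration by parts and (R1) give

$$
(y_0-1)\log N\simeq\mathcal A . \tag{17}
$$

### D.1 Two inequalities for the hosts

**Lemma 6.** *On $\mathcal O$, $\;g(\zeta_1)\lesssim g(y_0)+\mathcal A$.*

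*Proof.* Set

$$
G=\frac{(1-\varepsilon_1)(r_1-1)^2}{\varepsilon_1r_1}.
$$

From $\zeta_1=(y_1/r_1-qj_1)/N$ we obtain

$$
\zeta_1=\frac{1-qu_1}{N}+\frac{1-\varepsilon_1-qu_1}{u_1N}\,\dot u_1-\frac GN .
$$

The first term equals $1-q\varepsilon_2\dot u_2/N\simeq1$. The second is $\lesssim0$ by (R2), because $q\le1-\varepsilon_1$. Next,

$$
-\log\zeta_1=-\log y_1+\log r_1+g(\tilde N/N)+\frac{q(\varepsilon_1\dot u_1+\varepsilon_2\dot u_2)}{N}.
$$

Here $-\log y_1\simeq g(y_1)\lesssim g(y_0)$ and $\log r_1\le r_1-1\simeq0$. The last term is $\lesssim0$ by (R1) and (R2). Hence

$$
g(\zeta_1)\lesssim g(y_0)+g(\tilde N/N)-G/N . \tag{18}
$$

We now bound $g(\tilde N/N)$. We have $(u_0-u_1)^2=u_0u_1(r_1-1)^2/r_1\le(r_1-1)^2/r_1$. The Cauchy–Schwarz inequality therefore gives

$$
(u_0-u_2)^2\le\Big(\frac{\varepsilon_1}{1-\varepsilon_1}+\varepsilon_2\Big)(G+\varepsilon_2\dot u_2^2)=\frac{p_0}{1-\varepsilon_1}(G+\varepsilon_2\dot u_2^2).
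$$

Use $g(y)\le(y-1)^2/(2\min(1,y))$, the bounds $N,\tilde N\ge p$, and (4). This yields

$$
g(\tilde N/N)\le\frac{q^2(u_0-u_2)^2}{2pN}\le\frac{q\,(G+\varepsilon_2\dot u_2^2)}{2N}. \tag{19}
$$

Finally, write

$$
\mathcal A=\frac{q\dot u_2}{N}\big[\log r_2+(r_1-1)-g(r_1)\big].
$$

Since $u_1,u_2<1$, we have $\dot u_2\log r_2\ge\varepsilon_2\dot u_2^2$. By (R2),

$$
\frac{\dot u_2(r_1-1)}{N}=\frac{\varepsilon_1(u_1-u_2)}{\varepsilon_2u_1N}\,\dot u_1\simeq\mathcal B:=\frac{\varepsilon_1\dot u_2}{\varepsilon_2N^2}\int_{u_2}^{u_1}\frac{1-qr}{r}\,dr\ \ge0 .
$$

If $\dot u_2\le0$, then $\mathcal B-\dot u_2g(r_1)/N\ge0$. If $\dot u_2>0$, the integral is at least $(u_1-u_2)N/(2u_1)$, so $\mathcal B\ge\varepsilon_1\dot u_2^2/(2u_1N)$. Completing the square gives

$$
\mathcal B-\frac{\dot u_2\,g(r_1)}{N}\ge-\frac{u_1g(r_1)^2}{2\varepsilon_1N}\ge-\frac{(r_1-1)^2}{2\varepsilon_1r_1N}.
$$

The last step uses $u_1<1/r_1$ and $g(r_1)\le|r_1-1|$, which holds because $r_1>1/2$. As $q\le1-\varepsilon_1$, we conclude that

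$$
\mathcal A\gtrsim\frac{q\varepsilon_2\dot u_2^2}{N}-\frac{G}{2N}. \tag{20}
$$

The lemma follows from (18)–(20). ∎

For $\zeta_2$ we need an elementary inequality. Put

$$
h(t)=g(1/t)+\tfrac12(1/t-1)^2,\qquad h'(t)=\frac{t^2-1}{t^3}.
$$

Thus $h$ decreases on $(0,1]$ and increases on $[1,\infty)$. We claim that

$$
h\big(1+\omega(y-1)\big)\le g(y)\qquad\text{for }y>0,\ \ 0\le\omega\le3/5 . \tag{21}
$$

By monotonicity it suffices to take $\omega=3/5$. As functions of $t=1+\frac35(y-1)>\frac25$, both sides vanish at $t=1$. Their derivatives are $(t-1)(t+1)/t^3$ and $\frac53(t-1)/(t-\frac25)$. So (21) follows from

$$
t^3-\tfrac35(t+1)\big(t-\tfrac25\big)=\big(t-\tfrac35\big)^2\big(t+\tfrac35\big)+\tfrac3{125}>0 .
$$

The quantities $\zeta_2$, $y_0$ and $\mathcal A$ involve only $u_0,u_2,j_0,j_2$. The relation

$$
u_0=u_2+(\varepsilon_1+\varepsilon_2)\dot u_2+\varepsilon_1\varepsilon_2\ddot u_2
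$$

is symmetric in $\varepsilon_1,\varepsilon_2$. If $\varepsilon_1>\varepsilon_2$, we may therefore replace $u_1$ by $u_2+\varepsilon_1\dot u_2$, redefine $j_1=\dot u_1+u_1$, and exchange the two $\varepsilon_i$. The new variables are linear functions of the state and satisfy (5). On $K$ they are averages of past values of $u_0$ and $j_0$, so they are positive near $K$. We make this exchange, if necessary, for the next lemma only.

**Lemma 7.** *With the stages ordered so that $\varepsilon_1\le\varepsilon_2$, we have $g(\zeta_2)+g(y_0/y_1)\lesssim g(y_0)+\mathcal A$ near $K$.*

*Proof.* Write $y=y_2$. By (R3), it suffices to prove the pointwise inequality

$$
g(\zeta_2)-\mathcal A\le g(y)+g(y_1/y). \tag{22}
$$

Put $Y=Z(u_0)/Z(u_2)$. Then

$$
\zeta_2=\frac yY,\qquad Y-1=\frac{r_1r_2-1}{\tilde N},\qquad \mathcal A=\nu\,(y-1)\Big(1-\frac1Y\Big),
$$

where

$$
\nu=qu_0u_2\,\frac{\log u_0-\log u_2}{u_0-u_2}\in[0,1],
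$$

with the limiting value understood when $u_0=u_2$.

Since $(1-\varepsilon_1)^2\ge q>1/2$, we have $\varepsilon_1<1/3$. So $\omega:=\varepsilon_1/p_0\le1/(2-\varepsilon_1)\le3/5$. Put $t=1+\omega(y_1/y-1)$. Then

$$
r_1r_2-1=p_0(yt-1)+\varepsilon_1y_1(r_2-1),\qquad 0<\varepsilon_1y_1\le p_0yt .
$$

Hence $r_1r_2-1=p_0(yt\chi-1)$ for some $\chi$ between $1$ and $r_2$. Because $p_0\le\tilde N$, it follows that

$$
Y\ \text{lies between}\ 1\ \text{and}\ yt\chi . \tag{23}
$$

By (21), $h(t)\le g(y_1/y)$ and $h(\chi)\le h(r_2)\le g(y)$. We distinguish three cases.

*Case 1: $Y$ lies between $1$ and $y$.* Then $\mathcal A\ge0$ and $g(y/Y)\le g(y)$.

*Case 2: $y$ lies between $1$ and $Y$.* Then $\mathcal A\ge0$, and by (23), $Y/y$ lies between $1$ and $t\chi$. Therefore

$$
g(y/Y)\le g\Big(\frac1{t\chi}\Big)=g(1/t)+g(1/\chi)+\Big(\frac1t-1\Big)\Big(\frac1\chi-1\Big)\le h(t)+h(\chi).
$$

*Case 3: $1$ lies strictly between $y$ and $Y$.* Then $\chi$ is on the same side of $1$ as $y$. By (23), $Y/y$ lies between $1$ and $t$. Moreover

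$$
-\mathcal A\le(y-1)\Big(\frac1Y-1\Big)\le g(y)+\frac12\Big(\frac yY-1\Big)^2 .
$$

If $y<1$, the second inequality follows from the arithmetic–geometric mean inequality, $(1-y)^2/2\le g(y)$ and $0<1-1/Y\le1-y/Y$. If $y>1$, it follows from $(y-1)+(1/Y-1)\le y/Y-1$. Hence

$$
g(y/Y)-\mathcal A\le g(y)+h(Y/y)\le g(y)+h(t).
$$

In each case (22) holds. ∎

### D.2 A moving reference level for the vectors

Extend $Z$ to $u>1$ by $Z(u)=Z(1)u^{1/p}$, and keep $W=Z/(1+Z)$. Then $Z$ is $C^1$, and $1\le uZ'(u)/Z(u)\le1/p$.

For $c>0$ write $\xi_i=w_i/W(c)$ and $\xi=v/W(c)=\beta\xi_1+(1-\beta)\xi_2$. Define

$$
\Psi=\min_{c>0}\left\{\tau_1g(\xi_1)+(1-\beta)\tau_2g(\xi_2)+\int_c^{u_0}\log\frac{W(r)}{W(c)}\,\frac{dr}{r}\right\}.
$$

The derivative in $c$ of the expression in braces is $W'(c)/W(c)$ times the left side minus the right side of

$$
\log(c/u_0)=\tau_1(\xi_1-1)+(1-\beta)\tau_2(\xi_2-1). \tag{24}
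$$

This difference has positive derivative in $c$ and runs from $-\infty$ to $+\infty$. The minimizer $c$ is therefore the unique solution of (24), and it is a $C^1$ function on $\mathcal O$. In computing $\dot\Psi$ we may treat $c$ as a constant.

**Lemma 8.** *If (H) holds or $\eta_v=1$, then*

$$
\dot\Psi\le g(\zeta)-g(\xi)+(y_0-1)\log\frac{W(u_0)}{W(c)} .
$$

*Proof.* By (7), $\dot\Psi=J+(y_0-1)\log\big(W(u_0)/W(c)\big)$, where

$$
J=\Big(1-\frac1{\xi_1}\Big)\Big(\frac{\lambda(1-w_1)}{W(c)}-\xi_1\Big)+(1-\beta)\Big(1-\frac1{\xi_2}\Big)(\xi_1-\xi_2).
$$

Put

$$
m=\log\frac{Z(u_0)}{Z(c)},\qquad D=1-(e^m-1)(\xi_1-1).
$$

Replacing $1-w_1$ by $1-W(c)$ can only increase $J$, and $\lambda(1-W(c))/W(c)=\zeta e^m$. Therefore

$$
J\le\zeta-\frac{\zeta D}{\xi_1}+1-\xi+(1-\beta)\Big(1-\frac{\xi_1}{\xi_2}\Big).
$$

By convexity of $1/x$, the last term is at most $1-\xi_1/\xi$. If $D>0$, then $1-\zeta D/\xi_1\le-\log(\zeta D/\xi_1)$, and we obtain

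$$
J\le g(\zeta)-g(\xi)-\log D-g(\xi_1/\xi).
$$

It remains to prove that

$$
D>0\qquad\text{and}\qquad-\log D\le g(\xi_1/\xi). \tag{25}
$$

By (24) and the mean value theorem,

$$
m=-\varrho\,\big[\tau_1(\xi_1-1)+(1-\beta)\tau_2(\xi_2-1)\big]\qquad\text{for some }\varrho\in[1,1/p]. \tag{26}
$$

If $m(\xi_1-1)\le0$, then $D\ge1$ and (25) holds. This is always the case when $\eta_v=1$, since then $\beta=1$.

Otherwise we use (H), which says $\tau_2\le p$. Thus $\varrho\tau_2\le1$. Recall also that $\tau_1\ge\tau_2$.

*Case 1: $\xi_1=1+d$ with $d>0$, and $m>0$.* By (26),

$$
m+d\le(1-\beta)(1-\xi_2)\le(1-\beta)(1-\xi_2/\xi_1)=1-\xi/\xi_1=:X<1 .
$$

So $(e^m-1)d\le2md\le X^2/2$, and $D\ge1-X^2/2>0$. Comparing derivatives on $[0,1)$ gives

$$
-\log(1-X^2/2)\le g\Big(\frac1{1-X}\Big)=g(\xi_1/\xi).
$$

*Case 2: $\xi_1=1-d$ with $0<d<1$, and $m<0$.* By (26),

$$
0<-m\le(1-\beta)(\xi_2-1)-d\le\xi-1=:X .
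$$

So $1\ge D\ge1-d(1-e^{-X})\ge1-d>0$, and

$$
-\log D=(1-D)+g(D)\le d(1-e^{-X})+g(1-d).
$$

On the other hand, since $d<1$,

$$
g(\xi_1/\xi)=g(1-d)+g\Big(\frac1{1+X}\Big)+\frac{d\,X}{1+X}\ge g(1-d)+d\log(1+X).
$$

As $1-e^{-X}\le\log(1+X)$, this proves (25). ∎

### D.3 End of the proof

By (6), $\xi=y_0Q$, where

$$
Q=\frac{u_0N}{b(1-u_0)W(c)} .
$$

Since $Q-1\ge\log Q$, we have $g(\xi)\ge g(y_0)+(y_0-1)\log Q$. Insert this in Lemma 8. The terms containing $W(c)$ cancel, leaving

$$
\dot\Psi\le g(\zeta)-g(y_0)-(y_0-1)\log N+(y_0-1)\log\frac{b(1-u_0)W(u_0)}{u_0}.
$$

The last term is a function of $u_0$ times $\dot u_0$, so it is $\simeq0$. By (17),

$$
g(y_0)+\mathcal A\lesssim g(\zeta). \tag{27}
$$

On the other hand, convexity of $g$ and Lemmas 6 and 7 give

$$
g(\zeta)+(1-\alpha)\,g(y_0/y_1)\lesssim g(y_0)+\mathcal A \tag{28}
$$

near $K$, where $y_1$ refers to the ordering used in Lemma 7.

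Adding (27) and (28), and using $\alpha<1$, we get $g(y_0/y_1)\lesssim0$ near $K$. Lemma 1 applies in either ordering, since both sets of variables satisfy (5). Hence $K$ is a single equilibrium. ∎
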